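# On the admissibility of generic degenerate preconditioners for maximally monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a singular preconditioner, the resolvent of a maximally monotone operator may be empty or multi-valued, and the proximal point iterates are controlled only in the range of the preconditioner. We determine how often these failures can occur. Fix any maximally monotone operator on $\mathbb R^n$ that has a zero, and fix a rank $r$. Outside a set of ranges of Hausdorff codimension at least $1/2$, the degenerate resolvent has full domain and is single-valued wherever it does not already return a solution. Moreover, every proximal point sequence either reaches a solution or converges to one in the whole space. More generally, local Hölder continuity of order $\alpha\le1/(2r+1)$ fails only in codimension at least $(1-(2r+1)\alpha)/2$. For $r\ge2$ this is sharp for every such $\alpha$. The proof builds convex cells on a monotone graph without using a potential. We also treat Hilbert spaces, and ADMM for monotone inclusions with non-injective constraint matrices.

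## 1. Introduction

### 1.1. Motivation

Let $\mathcal A$ be maximally monotone on a Hilbert space $\mathcal H$, and let $\mathcal Q$ be self-adjoint and positive semi-definite. The preconditioned proximal point method (PPM) looks for a point of $Z:=\operatorname{zer}\mathcal A$ by
$$x^{k+1}\in\mathcal Tx^k,\qquad \mathcal T:=(\mathcal A+\mathcal Q)^{-1}\mathcal Q. \tag{1.1}$$
Singular, or *degenerate*, preconditioners occur throughout operator splitting. For example, each subproblem of the augmented Lagrangian method (ALM) and of the alternating direction method of multipliers (ADMM) evaluates such a $\mathcal T$, with $\mathcal Q$ a multiple of $B^\top B$ for a constraint matrix $B$.

Degeneracy raises three questions.

- Does $\mathcal T$ have full domain?
- Is $\mathcal T$ single-valued, and how continuous is it?
- Does $\{x^k\}$ converge, including its component in $\ker\mathcal Q$?

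Maximal monotonicity settles none of them. One therefore usually assumes that $\mathcal Q$ is *admissible*, meaning that $\mathcal T$ is single-valued with full domain, and adds a Lipschitz condition. Our aim is to find out how restrictive these hypotheses are when nothing further is known about $\mathcal A$.

### 1.2. Related works

Ha [9] obtained the full domain from a range condition. Bredies, Chenchene, Lorenz and Naldi [5] proved whole-space convergence for admissible $\mathcal Q$ when $(\mathcal A+\mathcal Q)^{-1}$ is Lipschitz. Our starting point is the work of Xue and Zhang [18]. They characterize the full domain by a restricted maximal monotonicity, and single-valuedness by a restricted injectivity. Their whole-space convergence theorem needs Lipschitz continuity only on $\operatorname{ran}\mathcal Q$.

More recently, Li, Rockafellar and Sun [11] showed that one nonempty bounded value of $\mathcal T$ gives full domain and bounded iterates, although not uniqueness. Non-monotone operators are treated in [7, 1]. The whole-space theorem of [1] assumes bounded recovery and a unique zero above the projected limit. All of these results impose conditions on the pair $(\mathcal A,\mathcal Q)$. We ask for how many $\mathcal Q$ the conclusions hold.

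The closest genericity results concern convex objects. Ewald, Larman and Rogers [8] and Zalgaller [19] proved that almost every shadow boundary of a convex body is sharp. Segments and balls parallel to a fixed subspace are studied in [10, 14]. Uniqueness for almost every design is known for the lasso and the generalized lasso [16, 2].

We borrow from [8] the idea of covering by Macbeath regions [12]. That construction needs a convex body, and a monotone operator arising from a saddle problem or a game has no epigraph to supply one. We know of no earlier version of these results for monotone operators.

### 1.3. Contributions and organization

Let $\mathcal H=\mathbb R^n$ and $1\le r<n$. Let $\mathbb G$ be the Grassmannian of $r$-dimensional subspaces, which has dimension $D:=r(n-r)$. For $V\in\mathbb G$ put
$$\Omega_V:=\mathcal H\setminus(Z+V^\perp).$$
If $\operatorname{ran}\mathcal Q=V$, then from any point outside $\Omega_V$ one step of (1.1) solves the problem (Fact 1 below). We call $V$ *good*, or *$0$-good*, if for every $\mathcal Q$ with range $V$:

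(a) $\operatorname{dom}\mathcal T=\mathcal H$;

(b) $\mathcal T$ is single-valued and continuous on $\Omega_V$;

(c) every sequence (1.1) either reaches $Z$ in finitely many steps, or is uniquely determined by $x^0$ and converges to a point of $Z$.

For $\alpha\in(0,1]$, we call $V$ *$\alpha$-good* if, in addition, $\mathcal T$ is locally Hölder continuous of order $\alpha$ on $\Omega_V$.

**Theorem 1.1.** *Let $\mathcal A$ be maximally monotone on $\mathbb R^n$ with $Z\ne\varnothing$, and let $0\le\alpha\le1/(2r+1)$. Then*
$$\dim_H\{V\in\mathbb G: V\text{ is not }\alpha\text{-good}\}\ \le\ r(n-r)-\frac{1-(2r+1)\alpha}{2}. \tag{1.2}$$
*If $r\ge2$ or $\alpha=0$, the right-hand side equals the supremum of the left-hand side over all such $\mathcal A$. If $r\ge2$ and $\alpha>1/(2r+1)$, there is such an $\mathcal A$ for which the set in (1.2) has nonempty interior.*

Thus (a)–(c) hold for almost every preconditioner, with no assumption on $\mathcal A$ beyond solvability. For $r\ge2$, the critical Hölder exponent is $1/(2r+1)$ in every ambient dimension. In particular, the Lipschitz hypothesis of [5, 18] can fail on an open set of ranges, while (c) holds almost everywhere on that set. We also show that admissible preconditioners of rank $r$ exist if and only if $r\ge\dim Z$, and that almost all are then admissible (Corollary 4.3).

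Sect. 2 constructs the cells and proves the key estimate. Sects. 3 and 4 treat single-valuedness and the full domain. Sect. 5 proves convergence and discusses infinite dimensions. Sect. 6 addresses sharpness, and Sect. 7 applies the results to ADMM and ALM.

### 1.4. Notations, assumptions and preliminaries

We follow [3] for monotone operators. We write $J_{\mathcal A}$ for the resolvent, $\mathcal N_C$ for the normal cone operator, $\mathcal P_V$ for the orthogonal projection, and $\mathcal Q^\dagger$ for the pseudo-inverse. We put $\|x\|_{\mathcal Q}^2=\langle\mathcal Qx|x\rangle$.

The space $\mathbb G$ carries the metric $\|\mathcal P_V-\mathcal P_{V'}\|$ and the invariant probability $\sigma$. A ball of radius $\delta\le1$ in $\mathbb G$ has measure comparable to $\delta^D$. The letter $c$ denotes positive constants that may change from line to line.

The following is in force except in Sect. 5.2. The set $Z$ may be empty unless stated otherwise.

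**Assumption 1.** (i) $\mathcal A$ is maximally monotone on $\mathcal H=\mathbb R^n$.

(ii) $\mathcal Q$ is self-adjoint and positive semi-definite, with $V:=\operatorname{ran}\mathcal Q\in\mathbb G$.

**Fact 1.** (i) [18, Sect. 2] If $y_i\in\mathcal Tx_i$ for $i=1,2$, then
$$\|y_1-y_2\|_{\mathcal Q}^2+\|(x_1-y_1)-(x_2-y_2)\|_{\mathcal Q}^2\le\|x_1-x_2\|_{\mathcal Q}^2 .$$

(ii) The projection $\mathcal P_Vy$ and the residual $\mathcal Rx:=\mathcal Q(x-y)\in\mathcal Ay$ do not depend on the choice of $y\in\mathcal Tx$. Both are Lipschitz functions of $x\in\operatorname{dom}\mathcal T$.

(iii) If $x\notin\Omega_V$, then $\mathcal Tx=Z\cap(x+V^\perp)\neq\varnothing$ and $\mathcal Rx=0$. If $x\in\Omega_V\cap\operatorname{dom}\mathcal T$, then $\mathcal Rx\ne0$.

(iv) If $v\in\mathcal Ay\cap V$ and $x=\mathcal P_Vy+\mathcal Q^\dagger v$, then $y\in\mathcal Tx$ and $\mathcal Rx=v$.

Items (ii)–(iv) follow from (i) and the equivalence $y\in\mathcal Tx\Leftrightarrow\mathcal Q(x-y)\in\mathcal Ay$.

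## 2. Basic geometry of monotone graphs

### 2.1. Convex cells without a potential

The map $F:=\mathcal I-J_{\mathcal A}$ is firmly nonexpansive on $\mathcal H$, and $F(y+v)=v$ for $(y,v)\in\operatorname{gra}\mathcal A$. Fix $0<\ell\le1$ and $0<h\le\ell^2$. Put $G:=F+(h/\ell^2)\mathcal I$ and
$$\kappa(z,z'):=\langle Gz-Gz'|z-z'\rangle .$$
Then
$$\|Fz-Fz'\|^2+\frac h{\ell^2}\|z-z'\|^2\le\kappa(z,z')\le2\|z-z'\|^2. \tag{2.1}$$

The sublevel sets of $\kappa(\cdot,z)$ need not be convex, so we work with measures. All measures in this subsection have finite support. We write $[z]$ for the unit mass at $z$, and $\bar\nu:=\int y\,d\nu(y)$.

If $\mu,\mu'$ are probability measures with the same mean $z$, then
$$\iint\kappa\,d\mu\,d\mu'=\int\kappa(\cdot,z)\,d\mu+\int\kappa(\cdot,z)\,d\mu'. \tag{2.2}$$
Indeed,
$$\kappa(y,y')=\kappa(y,z)+\kappa(y',z)-\langle Gy-Gz|y'-z\rangle-\langle Gy'-Gz|y-z\rangle,$$
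and the last two terms integrate to zero.

**Definition 2.1.** Let $\mathcal M_z$ be the set of probability measures $\mu$ with $\bar\mu=z$ and $\int\kappa(\cdot,z)\,d\mu\le h$. The *cell* at $z$ is
$$C_z:=\{\bar\nu:\ \nu\text{ is a signed measure},\ \nu(\mathcal H)=0,\ |\nu|\le\mu\text{ for some }\mu\in\mathcal M_z\}.$$

**Lemma 2.2.** (i) *$C_z$ is convex and symmetric, and $B(0,\sqrt{h/2})\subseteq C_z\subseteq B(0,\ell)$.*

(ii) *Let $z'\in z+\frac12C_z$. For each $\mu\in\mathcal M_z$ there is $\mu'\in\mathcal M_{z'}$ with $\mu\le8\mu'$. In particular, $C_z\subseteq8C_{z'}$.*

(iii) *If $z'\in z+\frac1{16}C_z$, then also $C_{z'}\subseteq8C_z$.*

*Proof.* (i) Symmetry is clear, and convexity follows from that of $\mathcal M_z$. For $\|e\|^2\le h/2$, take
$$\mu=\tfrac12([z+e]+[z-e]),\qquad \nu=\tfrac12([z+e]-[z-e]).$$
Then $\mu\in\mathcal M_z$ by (2.1), and $\bar\nu=e$. Conversely, any pair $\nu,\mu$ as in Definition 2.1 satisfies $\|\bar\nu\|\le\int\|y-z\|\,d\mu(y)\le\ell$, by (2.1) and Cauchy–Schwarz.

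(ii) Write $z'=z+\frac12\bar\nu_1$ with $\nu_1(\mathcal H)=0$ and $|\nu_1|\le\mu_1\in\mathcal M_z$. Then $\pi:=\frac12(\mu+\mu_1+\nu_1)$ is a probability measure with mean $z'$, and
$$\tfrac12\mu\le\pi\le\tfrac12\mu+\mu_1 .$$
Since $\kappa\ge0$, applying (2.2) at $z'$ and then at $z$ gives
$$2\int\kappa(\cdot,z')\,d\pi=\iint\kappa\,d\pi\,d\pi\le(3/2)^2\cdot2h .$$
Hence $\mu':=\frac14\pi+\frac34[z']$ lies in $\mathcal M_{z'}$, and $\mu\le8\mu'$.

(iii) By (i) and (ii), $z\in z'+\frac12C_{z'}$. Apply (ii) with the two points exchanged. ∎

**Lemma 2.3.** *For $R\ge1$ there are finitely many points $b_j\in B(0,2R)$ with the following properties:*

(i) *$\sum_j\operatorname{vol}C_{b_j}\le c(n,R)$;*

(ii) *for every $z\in B(0,2R)$, some $b_j$ lies in $z+\frac12C_z$.*

*Proof.* Choose a maximal family in $B(0,2R)$ for which the sets $b_j+\frac1{130}C_{b_j}$ are pairwise disjoint. These sets lie in $B(0,2R+1)$ and contain balls of a fixed radius. So the family is finite and (i) holds.

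Given $z$, maximality yields an index $j$ and a point $y$ common to $z+\frac1{130}C_z$ and $b_j+\frac1{130}C_{b_j}$. Lemma 2.2 gives $C_{b_j}\subseteq8C_y\subseteq64C_z$. Thus $b_j-z\in\frac{65}{130}C_z$. ∎

### 2.2. A measure estimate

For $R\ge1$, define the compact set
$$\Gamma_R:=\{(y,v)\in\operatorname{gra}\mathcal A:\ \|y\|\le R,\ 1/R\le\|v\|\le R\}.$$
For $\delta>0$ and $0<\ell\le1$, let $E_R(\delta,\ell)$ be the compact set of those $V\in\mathbb G$ for which some $(y_1,v_1),(y_2,v_2)\in\Gamma_R$ satisfy
$$\max\big\{\operatorname{dist}(v_1,V),\ \|v_1-v_2\|,\ \|\mathcal P_V(y_1-y_2)\|\big\}\le\delta,\qquad \frac\ell2\le\|y_1-y_2\|\le\ell. \tag{2.3}$$

**Proposition 2.4.** *There is $c=c(n,R)$, independent of $\mathcal A$, such that*
$$\sigma\big(E_R(\delta,\ell)\big)\le c\,\delta^{1/2}\ell^{-r-1/2}.$$

*Proof.* We may assume $\delta\le\ell/(20R)^2$, since otherwise the bound is trivial. Use the cells with $h:=\delta\ell$, so that $\delta\le\sqrt h\le1/(20R)$. Let $b_j$ be as in Lemma 2.3, and put $u_j:=Fb_j$.

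*Step 1: assigning a cell to $V$.* Let (2.3) hold. Put $z_i:=y_i+v_i$ and $z:=(z_1+z_2)/2$. Since $\|z_1-z_2\|\le\frac54\ell$,
$$\kappa(z_1,z_2)\le\tfrac54h+\tfrac{25}{16}h\le4h.$$
By (2.2), $\frac12([z_1]+[z_2])\in\mathcal M_z$. Choose $b_j\in z+\frac12C_z$. Lemma 2.2(ii) gives
$$z_2-z_1\in16C_{b_j},\qquad\kappa(z_1,b_j)+\kappa(z_2,b_j)\le16h .$$
By (2.1), $\|u_j-v_1\|\le4\sqrt h$ and $\|b_j-z_2\|\le4\ell$. Consequently,
$$\|u_j\|\ge\frac1{2R},\qquad\operatorname{dist}(u_j,V)\le5\sqrt h. \tag{2.4}$$

Next, consider the identity
$$\langle u_j-v_1|z_2-z_1\rangle=\langle u_j-v_1|b_j-z_1\rangle-\langle u_j-v_2|b_j-z_2\rangle-\langle v_2-v_1|b_j-z_2\rangle .$$
The first two inner products on the right lie in $[0,16h]$. The third has modulus at most $4\delta\ell=4h$. Hence
$$|\langle u_j-v_1|z_2-z_1\rangle|\le20h. \tag{2.5}$$

*Step 2: many directions of $V^\perp$ lie in a thin part of the cell.* Write $\mathcal P_{V^\perp}(y_2-y_1)=td_0$ with $\|d_0\|=1$ and $\ell/4\le t\le\ell$. Let $d\in V^\perp$ be any unit vector with $\|d-d_0\|\le\sqrt h/\ell$. Then
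$$\|td-(z_2-z_1)\|\le\sqrt h+2\delta\le3\sqrt h .$$
By Lemma 2.2(i), $td\in21C_{b_j}$. Also $|\langle v_1|td\rangle|\le\delta\ell=h$, so (2.5) gives $|\langle u_j|td\rangle|\le h+20h+12h$. Define
$$K_j:=\{e\in21\overline{C_{b_j}}:|\langle u_j|e\rangle|\le33h\},\qquad\Sigma_j:=\{d:\|d\|=1,\ \tfrac\ell4d\in K_j\}.$$
We have shown that every such $d$ belongs to $\Sigma_j$.

Let $C\supseteq B(0,\gamma)$ be a symmetric convex body and $u$ a unit vector. By Brunn's theorem, the central section is the largest section of $C$ orthogonal to $u$. The double cone over this section with vertices $\pm\gamma u$ lies in $C$. Therefore
$$\operatorname{vol}\{e\in C:|\langle u|e\rangle|\le\eta\}\le n(\eta/\gamma)\operatorname{vol}C .$$

From now on keep only the indices with $\|u_j\|\ge1/(2R)$. For these, $\operatorname{vol}K_j\le c\sqrt h\operatorname{vol}C_{b_j}$. Since $K_j$ contains $[0,\ell/4]\Sigma_j$, the normalized spherical measure of $\Sigma_j$ satisfies
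$$|\Sigma_j|\le c\,\ell^{-n}\sqrt h\operatorname{vol}C_{b_j}. \tag{2.6}$$

*Step 3: counting in two ways.* Draw $V$ uniformly, and then draw a uniform unit vector $d\in V^\perp$. By invariance, this is the same as drawing $d$ uniformly and then a uniform $r$-dimensional $V\subseteq d^\perp$.

Put $m:=n-r-1$. Let $\mathcal F_j$ be the event that $d\in\Sigma_j$ and $\operatorname{dist}(u_j,V)\le5\sqrt h$. The unit sphere of $V^\perp$ has dimension $m$, so Steps 1 and 2 give
$$\Pr\Big(\bigcup_j\mathcal F_j\Big)\ge c^{-1}(\sqrt h/\ell)^m\,\sigma\big(E_R(\delta,\ell)\big). \tag{2.7}$$

Now condition on $d$. On $\mathcal F_j$, the vector $\mathcal P_{d^\perp}u_j$ has norm at least $1/(4R)$. Its projection onto the uniformly distributed $m$-dimensional subspace $d^\perp\cap V^\perp$ of $d^\perp$ has norm at most $5\sqrt h$. This has conditional probability at most $ch^{m/2}$, trivially so when $m=0$. Thus $\Pr(\mathcal F_j)\le ch^{m/2}|\Sigma_j|$.

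Combining this with (2.6), (2.7) and Lemma 2.3(i), we obtain
$$\sigma\big(E_R(\delta,\ell)\big)\le c\,\ell^{m-n}\sqrt h=c\,\delta^{1/2}\ell^{-r-1/2}.\qquad∎$$

## 3. Single-valuedness of the degenerate resolvent

**Definition 3.1.** Let $\mathcal E_0(\mathcal A)$ be the set of $V$ such that $\mathcal P_V$ is not injective on $\mathcal A^{-1}v$ for some $v\in V\setminus\{0\}$.

For $\alpha\in(0,1]$, let $\mathcal E_\alpha(\mathcal A)$ be the set of $V$ such that, for some $R$, no constant $c$ satisfies
$$\|y_1-y_2\|\le c\big(\|\mathcal P_V(y_1-y_2)\|+\|v_1-v_2\|\big)^\alpha\quad\text{for all }(y_i,v_i)\in\Gamma_R\cap(\mathcal H\times V). \tag{3.1}$$

Clearly $\mathcal E_0(\mathcal A)\subseteq\mathcal E_\alpha(\mathcal A)$. Fact 1(ii)–(iv) gives
$$\mathcal T\text{ is at most single-valued on }\Omega_V\iff V\notin\mathcal E_0(\mathcal A). \tag{3.2}$$
This is the restricted injectivity of [18, Sect. 4], imposed only at nonzero residuals.

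**Theorem 3.2.** *For $\alpha\in[0,1]$, we have $\dim_H\mathcal E_\alpha(\mathcal A)\le D-\frac12+(r+\frac12)\alpha$.*

*Proof.* It suffices to treat $\alpha>0$, since the case $\alpha=0$ follows by letting $\alpha\downarrow0$. Put $\ell_i:=2^{-i}$ and $\delta_i:=\ell_i^{1/\alpha}$. We claim that
$$\mathcal E_\alpha(\mathcal A)\subseteq\bigcup_{R=1}^\infty\limsup_{i\to\infty}E_R(\delta_i,\ell_i). \tag{3.3}$$

Fix an integer $R$ for which (3.1) fails, and take a violating pair for each $c=1,2,\dots$. If the distances $\|y_1-y_2\|$ tend to zero along a subsequence, these pairs satisfy (2.3) with $(\delta_i,\ell_i)$ for infinitely many $i$. Otherwise, compactness gives a limit pair with $v_1=v_2\in V$ and $0\ne y_1-y_2\in V^\perp$. Since $\mathcal A^{-1}v_1$ is convex, subsegments of $[y_1,y_2]$ then satisfy (2.3) for all large $i$. This proves (3.3).

The $\delta$-neighbourhood of $E_R(\delta,\ell)$ lies in $E_R((R+1)\delta,\ell)$. Put $s:=D-\frac12+(r+\frac12)\alpha$. By Proposition 2.4 and a packing argument, $E_R(\delta_i,\ell_i)$ is covered by at most
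$$c\,\delta_i^{-D}\delta_i^{1/2}\ell_i^{-r-1/2}=c\,\delta_i^{-s}$$
balls of radius $2\delta_i$. For $s'>s$, the series $\sum_i\delta_i^{s'-s}$ converges. Hence each upper limit in (3.3) has $s'$-dimensional Hausdorff measure zero. ∎

## 4. Full domain of the degenerate resolvent

Existence also follows from Theorem 3.2, applied to an auxiliary operator. Consider the closed convex cone
$$L:=\{u:\langle u|v\rangle\le0\text{ for all }v\in\operatorname{ran}\mathcal A\}$$
and its polar $L^\circ\supseteq\operatorname{ran}\mathcal A$.

**Lemma 4.1.** *Let $V\notin\mathcal E_0(\mathcal N_L)$ and $V\cap\operatorname{ran}\mathcal A\ne\varnothing$. Then $\operatorname{dom}\mathcal T=\mathcal H$. Moreover:*

(i) *if $V^\perp\cap L=\{0\}$, then $\mathcal T$ maps bounded sets to bounded sets;*

(ii) *otherwise, $\Omega_V=\varnothing$ and $\mathcal P_V$ is not injective on $Z$.*

*Proof.* (i) This case is contained in [11, Sect. 3.2]; we include a short proof. Suppose that
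$$\mathcal Q(x-y)-\epsilon y\in\mathcal Ay,$$
where $\epsilon\in[0,1]$ and $x$ lies in a bounded set. For any $(y_0,v_0)\in\operatorname{gra}\mathcal A$, monotonicity gives
$$\tfrac12\|y-y_0\|_{\mathcal Q}^2+\langle v_0|y-y_0\rangle\le\tfrac12\|x-y_0\|_{\mathcal Q}^2+\tfrac14\|y_0\|^2 .$$
If such points $y$ were unbounded, a limit $u$ of $y/\|y\|$ would satisfy $\mathcal Qu=0$ and $\langle v_0|u\rangle\le0$ for every $v_0\in\operatorname{ran}\mathcal A$. This is excluded, so they are bounded. For $\epsilon>0$, a solution $y$ exists by Minty's theorem. A cluster point as $\epsilon\downarrow0$ belongs to $\mathcal Tx$.

(ii) Let $0\ne u\in V^\perp\cap L$. For any $v\in V\cap L^\circ$, both $0$ and $u$ lie in $\mathcal N_L^{-1}v$. Since $V\notin\mathcal E_0(\mathcal N_L)$, it follows that $V\cap L^\circ=\{0\}$. The hypothesis $V\cap\operatorname{ran}\mathcal A\ne\varnothing$ now gives $Z\ne\varnothing$.

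For $z\in Z$ and $w\in L$, the pair $(z+w,0)$ is monotonically related to $\operatorname{gra}\mathcal A$. Hence $Z+L\subseteq Z$ by maximality, and $\mathcal P_V$ is not injective on $Z$. The convex cone $\mathcal P_VL$ has polar $V\cap L^\circ=\{0\}$ in $V$, so it equals $V$. Thus $\mathcal P_VZ=V$, that is, $\Omega_V=\varnothing$. Fact 1(iii) gives the full domain. ∎

**Theorem 4.2.** *Let $V\notin\mathcal E_0(\mathcal A)\cup\mathcal E_0(\mathcal N_L)$ and $V\cap\operatorname{ran}\mathcal A\ne\varnothing$. Then $\Omega_V$ is open, and (a) and (b) hold. If also $V\notin\mathcal E_\alpha(\mathcal A)$ for some $\alpha>0$, then $\mathcal T$ is locally Hölder continuous of order $\alpha$ on $\Omega_V$.*

*Proof.* Lemma 4.1 gives (a), and $\Omega_V=\{x:\mathcal Rx\ne0\}$ is open. We may assume that it is nonempty. Then $\mathcal T$ is locally bounded by Lemma 4.1, has closed graph, and is single-valued on $\Omega_V$ by (3.2). This proves (b).

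As $x$ ranges over a compact subset of $\Omega_V$, the pairs $(\mathcal Tx,\mathcal Rx)$ stay in some $\Gamma_R$. The last claim follows from (3.1) and Fact 1(ii). ∎

**Corollary 4.3.** (i) *If $\dim Z>r$, no preconditioner of rank $r$ is admissible.*

(ii) *Suppose that $Z$ is empty or $\dim Z\le r$. Outside a set of ranges of Hausdorff dimension at most $D-\frac12$, every $\mathcal Q$ with $V\cap\operatorname{ran}\mathcal A\ne\varnothing$ is admissible, and $\mathcal T$ is continuous on $\mathcal H$.*

*Proof.* If $\dim Z>r$, then $\mathcal P_V$ is not injective on the convex set $Z$, and Fact 1(iii) gives (i). In case (ii), it is injective on $Z$ outside a proper algebraic subset of $\mathbb G$, which has dimension at most $D-1$. Remove this subset, together with $\mathcal E_0(\mathcal A)$ and $\mathcal E_0(\mathcal N_L)$. Then $\mathcal T$ has full domain and is single-valued everywhere. It is locally bounded by Lemma 4.1, and therefore continuous. Theorem 3.2 bounds the dimension of the removed set. ∎

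## 5. Convergence analysis

### 5.1. Convergence in the whole space

When $\dim Z>r$, the resolvent is multi-valued above part of $\mathcal P_VZ$. A third application of Theorem 3.2, now to $\mathcal N_Z$, shows that a non-terminating sequence cannot have its limit there.

**Theorem 5.1.** *Let $Z\ne\varnothing$ and $V\notin\mathcal E_0(\mathcal A)\cup\mathcal E_0(\mathcal N_L)\cup\mathcal E_0(\mathcal N_Z)$. Then (c) holds.*

*Proof.* Suppose that no iterate lies in $Z$. By Fact 1(iii), all iterates lie in $\Omega_V$. By (3.2), they are determined by $x^0$.

*Step 1: the range component.* For $z\in Z$, Fact 1(i) gives
$$\|x^{k+1}-z\|_{\mathcal Q}^2+\|x^{k+1}-x^k\|_{\mathcal Q}^2\le\|x^k-z\|_{\mathcal Q}^2. \tag{5.1}$$
Thus $\{\mathcal P_Vx^k\}$ is bounded and $\mathcal Rx^k\to0$. Since $\Omega_V\ne\varnothing$ and $x^{k+1}\in\mathcal T\mathcal P_Vx^k$, Lemma 4.1 shows that $\{x^k\}$ is bounded.

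Its cluster points lie in $Z$, because $\mathcal Rx^k\in\mathcal Ax^{k+1}$. If $x^\star$ is one of them, (5.1) gives $\mathcal P_Vx^k\to\mathcal P_Vx^\star$.

*Step 2: the kernel component.* No $\mathcal P_Vx^k$ belongs to the convex set $\mathcal P_VZ$. So $\mathcal P_Vx^\star$ is not an interior point of this set in $V$. There is therefore $v\in V\setminus\{0\}$ with
$$\langle v|z-x^\star\rangle\le0\quad\text{for all }z\in Z.$$
Every cluster point has projection $\mathcal P_Vx^\star$, and hence lies in $\mathcal N_Z^{-1}v$. As $\mathcal P_V$ is injective on this set, the cluster point is unique. ∎

### 5.2. Infinite-dimensional spaces

Here $\mathcal H$ is separable and infinite-dimensional. For preconditioners with closed range, Fact 1, the definition of $\mathcal E_0$ and (3.2) carry over unchanged.

**Theorem 5.2.** *Let $\mathcal A$ be maximally monotone with $Z\ne\varnothing$. Let $V$ be spanned by $r$ independent samples of a centred Gaussian measure with injective covariance. Almost surely, the following hold for every $\mathcal Q$ with range $V$:*

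(i) *$\mathcal T$ is at most single-valued on $\Omega_V$;*

(ii) *every bounded sequence (1.1) either reaches $Z$ or converges weakly to a point of $Z$.*

*Proof.* Let $\{e_j\}$ be an orthonormal eigenbasis of the covariance. If $V\in\mathcal E_0(\mathcal A)$, then for some $j$ there are $v\in V\setminus\{0\}$ and $y_1,y_2\in\mathcal A^{-1}v$ with
$$y_1-y_2\perp V,\qquad\langle e_j|y_1-y_2\rangle\ne0. \tag{5.2}$$
For fixed $j$, this event is a projection of a Borel subset of a Polish space. It is therefore universally measurable.

Write the samples as $a_i+\xi_ie_j$ with $a_i\perp e_j$, and condition on $a_1,\dots,a_r$. Almost surely, $W:=\operatorname{span}\{a_1,\dots,a_r,e_j\}$ has dimension $r+1$. The map $\xi\mapsto V$ is a chart for the hyperplanes of $W$, so the conditional law of $V$ is absolutely continuous.

The restricted graph
$$\{(\mathcal P_Wy,v):v\in\mathcal Ay\cap W\}$$
is monotone, as in [18, Sect. 2]. Extend it to a maximally monotone operator $\mathcal A_W$ on $W$. Then (5.2) implies $V\in\mathcal E_0(\mathcal A_W)$, which has probability zero by Theorem 3.2. Summing over $j$ proves (i).

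The same argument applies to $\mathcal N_Z$. For (ii), repeat the proof of Theorem 5.1 with weak cluster points. Boundedness is now assumed, $\operatorname{gra}\mathcal A$ is sequentially weak-to-strong closed, and $\mathcal P_V$ has finite rank. ∎

Finite rank cannot be replaced by finite-dimensional kernel, whatever notion of genericity is used.

**Example 1.** There is one maximally monotone $\mathcal A$ with $Z\ne\varnothing$ such that $\mathcal T$ is multi-valued somewhere on $\Omega_V$ for *every* $\mathcal Q$ with closed range and $0<\dim\ker\mathcal Q<\infty$.

Identify $\mathcal H$ with $\ell^2\otimes\ell^2$. The kernel $e^{-\|d-d'\|}$ is positive definite on $\mathcal H$ [15]. Hence there are unit vectors $\Psi(d)\in\ell^2$ with $\langle\Psi(d)|\Psi(d')\rangle=e^{-\|d-d'\|}$. Consider $(0,0)$ together with all pairs
$$(u+\tau d,\,u),\qquad\|d\|=\|u\|=1,\quad u\in\Psi(d)\otimes\ell^2,\quad u\perp d,\quad|\tau|\le\tfrac13 .$$
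For two such pairs, put $\epsilon:=\|d-d'\|\le2$. Their monotonicity product is
$$\|u-u'\|^2-\tau\langle u'|d\rangle-\tau'\langle u|d'\rangle\ge2(1-e^{-\epsilon})-\tfrac23\epsilon\ge0 .$$
The product of each pair with $(0,0)$ is $1$. Let $\mathcal A$ be a maximally monotone extension.

Given $\mathcal Q$, choose a unit vector $d\in\ker\mathcal Q$. The infinite-dimensional space $\Psi(d)\otimes\ell^2$ contains a unit vector $u\perp\ker\mathcal Q$. Then $u\in V$ and $u\pm d/3\in\mathcal A^{-1}u$, so $V\in\mathcal E_0(\mathcal A)$.

## 6. Sharpness of the dimension bound

We return to $\mathcal H=\mathbb R^n$.

**Theorem 6.1.** *Let $\mathcal A$ range over the maximally monotone operators that have a zero.*

(i) *If $\alpha=0$, or if $r\ge2$ and $0<\alpha\le1/(2r+1)$, then*
$$\sup_{\mathcal A}\dim_H\mathcal E_\alpha(\mathcal A)=D-\tfrac12+(r+\tfrac12)\alpha .$$

(ii) *If $r\ge2$ and $\alpha>1/(2r+1)$, then $\mathcal E_\alpha(\mathcal A)$ has nonempty interior for some $\mathcal A$.*

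The proof is given in Appendix A. For $\alpha>0$, the operators constructed there act as slow rotations on many small discs. This is an effect that subdifferentials cannot produce.

*Proof of Theorem 1.1.* By Theorems 4.2 and 5.1, every $V$ outside
$$\mathcal E_\alpha(\mathcal A)\cup\mathcal E_0(\mathcal N_L)\cup\mathcal E_0(\mathcal N_Z)$$
is $\alpha$-good. Theorem 3.2 gives (1.2).

Conversely, an $\alpha$-good $V$ is not in $\mathcal E_\alpha(\mathcal A)$. For $\alpha=0$ this is (3.2). For $\alpha>0$, the points $\mathcal P_Vy+\mathcal Q^\dagger v$ with $(y,v)\in\Gamma_R\cap(\mathcal H\times V)$ form a compact subset of $\Omega_V$. The map $\mathcal T$ is Hölder continuous on this subset, which gives (3.1). The remaining claims now follow from Theorem 6.1. ∎

## 7. Applications to operator splitting algorithms

For $i=1,2$, let $\mathcal A_i$ be maximally monotone on $\mathbb R^{n_i}$, and let $B_i\in\mathbb R^{r\times n_i}$ with $r<n_i$. Consider the system
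$$B_1^\top p\in\mathcal A_1u,\qquad B_2^\top p\in\mathcal A_2w,\qquad B_1u+B_2w=b. \tag{7.1}$$
It covers monotone variational inequalities with a linear coupling constraint. For $\tau>0$, ADMM reads
$$\begin{aligned}
&B_1^\top\big(p^k-\tau(B_1u^{k+1}+B_2w^k-b)\big)\in\mathcal A_1u^{k+1},\\
&B_2^\top p^{k+1}\in\mathcal A_2w^{k+1},\qquad p^{k+1}=p^k-\tau(B_1u^{k+1}+B_2w^{k+1}-b).
\end{aligned} \tag{7.2}$$
Neither $B_i$ is injective. In this situation the subproblems can be unsolvable even for subdifferentials [6].

**Corollary 7.1.** *Suppose that each $\operatorname{zer}\mathcal A_i$ is empty or has dimension at most $r$. For each $i$, there is an exceptional set of matrices of Hausdorff codimension at least $1/2$, depending only on $\mathcal A_i$, with the following property. If neither $B_i$ is exceptional and (7.1) is solvable, then for every $\tau>0$ and every starting point, (7.2) defines a unique sequence. The whole sequence $(u^k,w^k,p^k)$ converges to a solution.*

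*Proof.* On matrices of rank $r$, the map $B\mapsto\operatorname{ran}B^\top$ is a submersion onto the Grassmannian. Exclude the rank-deficient matrices and the preimages of the exceptional sets in Corollary 4.3(ii).

Solvability gives $\operatorname{ran}B_i^\top\cap\operatorname{ran}\mathcal A_i\ne\varnothing$. Hence $(\mathcal A_i+\tau B_i^\top B_i)^{-1}B_i^\top$ is everywhere defined, single-valued and continuous. With $\zeta^k:=(p^k,\tau B_2w^k)$, we thus have
$$(u^{k+1},w^{k+1},p^{k+1})=\Phi(\zeta^k)$$
for a continuous map $\Phi$.

We now use the classical ADMM estimate, cf. [4, Appendix A]. Let $\zeta^\star$ correspond to a solution, and let $k\ge1$. Add the monotonicity inequalities for the pairs $(u^{k+1},u^\star)$, $(w^{k+1},w^\star)$ and $(w^{k+1},w^k)$. The result is $\langle\zeta^{k+1}-\zeta^\star|\zeta^k-\zeta^{k+1}\rangle\ge0$, that is,
$$\|\zeta^{k+1}-\zeta^\star\|^2+\|\zeta^{k+1}-\zeta^k\|^2\le\|\zeta^k-\zeta^\star\|^2 .$$
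So $\{\zeta^k\}$ has a cluster point $\bar\zeta$, and $\zeta^{k+1}-\zeta^k\to0$. The point $(\bar u,\bar w,\bar p):=\Phi(\bar\zeta)$ satisfies $(\bar p,\tau B_2\bar w)=\bar\zeta$, and therefore solves (7.1). Taking $\zeta^\star=\bar\zeta$ gives $\zeta^k\to\bar\zeta$. Continuity of $\Phi$ finishes the proof. ∎

Deleting the second block gives the same statement for ALM, including convergence of its primal iterates.

## 8. Concluding remarks

For an arbitrary maximally monotone operator on $\mathbb R^n$, ill-posedness of the degenerate PPM before termination is confined to a set of ranges of codimension at least one half. The regularity that can be guaranteed is Hölder continuity, with an exponent governed by the rank.

These results do not decide the behaviour of one prescribed preconditioner, for which the criteria of [18, 11] remain the tools. They also leave open:

- the sharp form of (1.2) for $r=1$ and $\alpha>0$;
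- whether almost every range is $\alpha$-good at the critical value $\alpha=1/(2r+1)$.

## Appendix A. Proof of Theorem 6.1

The upper bounds are Theorem 3.2, so we prove the lower bounds.

*Step 1: reduction to $n=r+1$.* Given $\mathcal A$ on $\mathbb R^{r+1}$, let $\tilde{\mathcal A}:=\mathcal A\times\mathcal N_{\{0\}}$ on $\mathbb R^{r+1}\times\mathbb R^{n-r-1}$. For a hyperplane $V$ and a linear map $M:V\to\mathbb R^{n-r-1}$, put $\tilde V:=\{(v,Mv):v\in V\}$.

A pair $(y,v)\in\operatorname{gra}\mathcal A$ with $v\in V$ lifts to $((y,0),(v,Mv))\in\operatorname{gra}\tilde{\mathcal A}$. Moreover, $\|\mathcal P_{\tilde V}(y,0)\|\le\|\mathcal P_Vy\|$ for every $y$. Thus $V\in\mathcal E_\alpha(\mathcal A)$ implies $\tilde V\in\mathcal E_\alpha(\tilde{\mathcal A})$ for all $M$. The parameter $M$ supplies the missing $r(n-r-1)$ dimensions, so we may assume $n=r+1$ and $D=r$.

Use the basis $e_0,\dots,e_r$. For $p,g\in\mathbb R^{r-1}$ and $q,t\in\mathbb R$, put
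$$a(p,q):=\frac{(1,p,q)}{\|(1,p,q)\|},\qquad V_{g,t}:=(-t,-g,1)^\perp .$$
The first map is bi-Lipschitz on bounded sets, and the second is a chart of $\mathbb G$. We have
$$\operatorname{dist}(a(p,q),V_{g,t})\le|q-\langle g|p\rangle-t| .$$
We only consider $(g,t)\in U:=[0,1]^r$.

*Step 2: rotating discs.* Let $S:=e_1e_r^\top-e_re_1^\top$ and $S_a:=\mathcal P_{a^\perp}S\mathcal P_{a^\perp}$. For $s\in[1,2]$, a unit vector $a$, and $0\le\varepsilon\le\rho\le1$, the *disc* with data $(s,a,\rho,\varepsilon)$ is
$$\{(y,v)=(sa+\rho w,\ sa+\varepsilon S_aw):\ w\perp a,\ \|w\|\le1\}.$$
Each disc is monotone, since $S_a$ is skew. It is also monotonically related to $(0,0)$, and its points satisfy $\|y\|\le3$ and $1\le\|v\|\le3$.

Take points of two discs whose last two parameters are at most $\rho$ and $\varepsilon$, where $\varepsilon\le\rho$. Then
$$\langle y-y'|v-v'\rangle\ge(s-s')^2+\|a-a'\|^2-8\rho\|a-a'\|-4\rho\varepsilon. \tag{A.1}$$
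To see this, expand the product. Use $\|sa-s'a'\|^2=(s-s')^2+ss'\|a-a'\|^2$, and the bound $|\langle sa-s'a'|u\rangle|\le2\|a-a'\|\|u\|$ for $u\perp a$ or $u\perp a'$.

Below, $\mathcal A$ is always a maximally monotone extension of the union of $(0,0)$ and a monotone family of discs.

*Step 3: the case $\alpha=0$.* Fix $\lambda\in(0,\frac12)$. For a finite or infinite binary word $\omega$, put
$$\phi(\omega):=\sum_{i\ge1}\omega_i\lambda^i\in[0,1),\qquad\psi(\omega):=\sum_{i\ge1}\omega_i\lambda^{2i}\in[0,\tfrac13).$$
Pairing two Cantor sets in this way is familiar from counterexamples to Sard's theorem, which go back to [17]. If two words of equal length first differ at position $i$, then
$$|\phi(\omega)-\phi(\omega')|\ge(1-2\lambda)\lambda^i,\qquad|\psi(\omega)-\psi(\omega')|\le\tfrac43\lambda^{2i}. \tag{A.2}$$
The values of $\psi$ on words of length $m$ are $\lambda^{2m}$-separated. Its values on infinite words form a Cantor set of dimension $\chi:=\log2/\log\lambda^{-2}$. Note that $\chi\uparrow\frac12$ as $\lambda\uparrow\frac12$.

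For each infinite word, take the disc with data $(1+\phi(\omega),\,a(0,\psi(\omega)),\,\rho,\,0)$. By (A.1) and (A.2), their union is monotone for a small fixed $\rho>0$.

For every $g$, the hyperplane $V_{g,\psi(\omega)}$ contains the vector $sa$ of this disc. Its unit normal $d$ is orthogonal to $a$, so $sa\pm\rho d\in\mathcal A^{-1}(sa)$. Hence $\dim_H\mathcal E_0(\mathcal A)\ge r-1+\chi$. This settles $\alpha=0$.

*Step 4: the operator for $\alpha>0$.* Let $r\ge2$, $1<\gamma<2r+1$ and $\beta\ge\gamma$. Take $\lambda$ so close to $\frac12$ that
$$(1-\chi)(\gamma-1)<r. \tag{A.3}$$
Constants may now depend on $r,\gamma,\beta,\lambda$. We use generations $j\ge j_0$, with $j_0$ large.

Put $\ell_j:=2^{-j!}$. Let $m_j\le m_j'$ be the least integers for which
$$\eta_j:=\ell_j\lambda^{2m_j}\le\ell_j^\gamma,\qquad\delta_j:=\ell_j\lambda^{2m'_j}\le\ell_j^\beta .$$
A *column* of generation $j$ is indexed by a point $(s_0,p,q_0)\in(3\ell_j\mathbb Z)^{r+1}$ with
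$$s_0\in1+2^{-j}[1,\tfrac54],\qquad p\in[0,1]^{r-1},\qquad q_0\in[-1,r+1].$$
For each word $\omega$ of length $m'_j$, the column contains the disc $(s,a(p,q),\rho_j,\varepsilon_j)$, where
$$s=s_0+\ell_j\phi(\omega),\quad q=q_0+\zeta_j(s_0,p)+\ell_j\psi(\omega),\quad\rho_j=\ell_j/j,\quad\varepsilon_j=\sqrt j\,\delta_j .$$
The shifts $\zeta_j(s_0,p)\in[0,3\ell_j]$ are chosen in Step 5. For any choice, the union of all discs is monotone:

- For distinct discs of one column, (A.2) shows that $\|a-a'\|$ and $\delta_j$ are at most $c(s-s')^2/\ell_j$. So the right-hand side of (A.1) is at least $(1-c/\sqrt j)(s-s')^2\ge0$.
- For discs of different columns, of generations $j\le j'$, put $X^2:=(s-s')^2+\|a-a'\|^2$. The spacing of the columns and of the generations gives $X\ge\ell_j/c\ge9\rho_j$. So the right-hand side is at least $X^2-8\rho_jX-4\rho_j^2\ge0$.

*Step 5: choice of the shifts.* We claim that the shifts can be chosen so that the following holds with a constant $c_1\ge1$. For every $j\ge j_0$ and $(g,t)\in U$, some column of generation $j$ and some word $\omega$ of length $m_j$ satisfy
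$$|t_0-t|\le c_1\eta_j,\qquad t_0:=q_0+\zeta_j(s_0,p)+\ell_j\psi(\omega)-\langle g|p\rangle. \tag{A.4}$$

Choose the shifts independently and uniformly. Fix $(g,t)$ and $(s_0,p)$. The probability that some $q_0$ and $\omega$ give $t_0\in[t,t+\eta_j]$ is
$$\frac{2^{m_j}\eta_j}{3\ell_j}=\frac13\Big(\frac{\eta_j}{\ell_j}\Big)^{1-\chi}.$$
There are at least $c^{-1}2^{-j}\ell_j^{-r}$ pairs $(s_0,p)$. The probability that all of them fail is therefore at most
$$\exp\big(-c^{-1}2^{-j}\ell_j^{(1-\chi)(\gamma-1)-r}\big).$$
By (A.3), this is $o(\eta_j^r)$. A union bound over an $\eta_j$-net of $U$ proves the claim.

*Step 6: hyperplanes close to many discs are exceptional.* Suppose that, for infinitely many $j$, some disc of generation $j$ satisfies
$$|q-\langle g|p\rangle-t|\le c_1\delta_j. \tag{A.5}$$
We show that $V:=V_{g,t}$ lies in $\mathcal E_\alpha(\mathcal A)$ whenever $\alpha>1/\beta$.

Let $d$ be a unit normal of $V$. Then $|\langle a|d\rangle|\le c_1\delta_j$. Put $d_0:=\mathcal P_{a^\perp}d$ and $f:=S_ad$.

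Since $r\ge2$, we have $\|Sd\|\ge|\langle d|e_r\rangle|\ge1/c$. Also $Sd\perp e_0$, while $\langle a|e_0\rangle\ge1/c$. Hence $\|\mathcal P_{a^\perp}Sd\|\ge1/c$, and so $\|f\|\ge1/c$ for large $j$. Set
$$w_1:=\frac{s\langle a|d\rangle}{\varepsilon_j\|f\|^2}\,f,\qquad w_2:=w_1+\tfrac12d_0 .$$
As $\|w_1\|\le c/\sqrt j$, these vectors define points $(y_i,v_i)$ of the disc. Since $\langle d_0|f\rangle=0$,
$$\langle v_i|d\rangle=s\langle a|d\rangle-\varepsilon_j\langle w_i|f\rangle=0 .$$
Thus $v_1,v_2\in V$. Moreover,
$$\|y_1-y_2\|\ge\frac{\ell_j}{4j},\qquad\|\mathcal P_V(y_1-y_2)\|+\|v_1-v_2\|\le c\sqrt j\,\ell_j^\beta .$$
So (3.1) fails for $R=3$ when $\alpha\beta>1$.

For (ii), take $\beta=\gamma\in(1/\alpha,2r+1)$. Then $m_j=m'_j$, and (A.4) gives (A.5) for every $(g,t)\in U$ and every $j\ge j_0$.

*Step 7: the dimension.* Let $0<\alpha\le1/(2r+1)$ and $\beta>1/\alpha$. Fix $g$. Starting from $[0,1]$, we build a Cantor set of values $t$ that satisfy (A.5) in every generation.

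Suppose that the current intervals have length $\delta_{j-1}/2$, with $\delta_{j_0-1}:=2$. By (A.4), we can choose in each of them the same number, comparable to $\delta_{j-1}/\eta_j$, of disjoint intervals $[t_0,t_0+\eta_j]$. Inside each of these, keep the $(\eta_j/\delta_j)^\chi$ disjoint intervals
$$t_0+\eta_j\psi(\omega')+[0,\delta_j/2],\qquad\omega'\in\{0,1\}^{m'_j-m_j}.$$
Their points satisfy (A.5) for the disc indexed by the concatenated word $\omega\omega'$.

Distribute unit mass equally at each stage. Put
$$\theta:=\chi+(1-\chi)\gamma/\beta\in[\chi,1].$$
Since $\log\delta_{j-1}=o(\log\delta_j)$, each interval of generation $j$ has mass
$$\pi_j\le c\,\delta_{j-1}^{-1}\eta_j^{1-\chi}\delta_j^\chi=\delta_j^{\theta-o(1)}.$$
An interval of length $\epsilon\in[\delta_j,\eta_j]$ has mass at most $c\pi_j(\epsilon/\delta_j)^\chi$. An interval of length $\epsilon\in[\eta_{j+1},\delta_j]$ has mass at most $c\pi_j\epsilon/\delta_j$. In both cases, the mass is at most
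$$c\pi_j(\epsilon/\delta_j)^\theta\le\epsilon^{\theta-o(1)}.$$
By the mass distribution principle, the Cantor set has dimension at least $\theta$.

This holds for every $g\in[0,1]^{r-1}$. If the fibres of a subset of $\mathbb R^{r-1}\times\mathbb R$ have dimension at least $\theta$ over a set of positive measure, then the subset has dimension at least $r-1+\theta$ [13, Theorem 7.7]. By Step 6, therefore, $\dim_H\mathcal E_\alpha(\mathcal A)\ge r-1+\theta$.

Finally, let $\lambda\uparrow\frac12$, $\gamma\uparrow2r+1$ and $\beta\downarrow1/\alpha$. Then $r-1+\theta\to r-\frac12+(r+\frac12)\alpha$, which proves (i). ∎
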